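# A Nearly Exponential Oracle Lower Bound for Deterministic Barrier Evaluation in Stochastic Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ariyawansa and Zhu proposed volumetric barrier decomposition algorithms for stochastic quadratic programs and suggested an extension to general stochastic convex programs. The theoretical advantage of a volumetric barrier is its smaller barrier parameter. We prove that this advantage cannot be obtained deterministically with polynomially many queries when general convex data are accessed through an oracle. Fix $d\ge1$ and $\varepsilon>0$, and let $n$ be large. Any deterministic algorithm that evaluates a self-concordant barrier with parameter $n^d$ for every convex body in $\mathbb R^{n+1}$, to a sufficiently small inverse polynomial error, needs more than $\exp(n^{1-\varepsilon})$ queries for some evaluation. The algorithm is free to choose the barrier. The bound holds even if it can query all derivatives of a barrier with parameter $n^{d+2}$. We also prove versions for self-concordant approximations of recourse functions, and for linear recourse accessed through cuts.

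**AMS Subject Classifications:** 90C15, 90C25, 90C51, 68Q17

**Keywords:** Stochastic Convex Programming, Volumetric Barrier, Self-Concordance, Oracle Complexity

## 1 Introduction

We write $|\cdot|$ for the Euclidean norm and $\mathbb B(z,r)$ for a closed ball. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Frobenius and nuclear norms. We put $\gamma(x,\rho):=N(x,\rho^2I/n)$. Relative entropy is $D(\cdot\|\cdot)$ and mutual information is $I(\cdot\,;\cdot)$.

A convex $C^3$ function $F$ on an open convex set $K$ is *self-concordant* if it tends to infinity at the boundary of $K$ and
$$|D^3F(p)[h,h,h]|\le2\|h\|_p^3,\qquad \|h\|_p:=D^2F(p)[h,h]^{1/2}.$$
It is a *$\nu$-barrier* if also $|DF(p)[h]|\le\sqrt\nu\,\|h\|_p$. Path following with a $\nu$-barrier takes $O(\sqrt\nu)$ Newton steps per digit of accuracy [21].

A two-stage stochastic convex program (SCP) has the form
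$$\text{minimize}\quad f_0(z)+\sum_kp_kf_k(z),\tag{1}$$
where the recourse function $f_k(z)$ is the optimal value of a convex second-stage problem. Barrier decomposition algorithms replace each $f_k$ by a self-concordant approximation, obtained from a barrier for the second-stage constraints. Zhao [25] did this for linear recourse. Chen and Mehrotra [6] did it for convex recourse, assuming that a barrier is supplied.

A supplied barrier may have a parameter far larger than the dimension. For $m$ linear inequalities in $n$ variables, Vaidya's volumetric barrier [24] lowers the parameter from $m$ to $O(n\sqrt m)$. A hybrid version gives $O(\sqrt{mn})$ [21], and Lee and Sidford [16] reach $n\log^{O(1)}m$. There are analogues for quadratic and semidefinite constraints [2, 23]. Ariyawansa and Zhu [3] brought the volumetric barrier into decomposition for stochastic quadratic programs, and closed by proposing to treat general SCPs. This leads to the following question. *Is there an efficient deterministic construction that lowers the barrier parameter for general convex constraints?*

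Existence is not the difficulty. The universal barrier [21, 17] and the entropic barrier [5, 7] have parameter at most the dimension, and the derivatives of the latter can be estimated by random sampling [1]. Both are defined by volumes or integrals, and volumes are hard to compute deterministically from an oracle [10, 4]. That hardness does not exclude some other barrier. Oracle lower bounds for smoothing are known for nonconvex functions [14, 13], but they leave room for a polynomial dependence on the dimension.

We answer the question in the negative in the oracle model, for all barriers at once and for every polynomial parameter (Theorem 1). We know of no earlier superpolynomial lower bound of this kind. One scenario and one second-stage variable suffice. No result of [3] is used.

The idea is as follows. If a recourse function is raised on a large region, its smooth approximation must rise too, and some queries must carry this response. Queries that move with the input cannot carry it, because they would pass the roughness of the data to the output. Queries that stay fixed, such as grid points, cannot carry it either, because in high dimension they are replaced after a move much shorter than their spacing. The main work is to make this dichotomy valid for arbitrary adaptive algorithms.

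In §2 we state the theorem and reduce it to a statement about smoothing schemes. In §3 we establish three properties of query points. In §4 we use them to construct hard instances at successively finer scales, and in §5 we finish the proof.

## 2 Barrier Evaluation for SCPs

### 2.1 Formulation

Fix $d\ge1$ and $0<\alpha\le1/20$. Throughout, $n$ is sufficiently large in terms of $d$ and $\alpha$. Put
$$\nu:=n^d,\quad R:=n^{d/2+\alpha},\quad J:=\lceil d/(2\alpha)\rceil+2,\quad N:=J+3,\quad\beta:=1/(8N).$$

Call a convex $f:\mathbb R^n\to\mathbb R$ *admissible* if $-8R^2\le f(z)\le|z|^2+8R^2$ everywhere and $f(z)\ge100R^2$ for $|z|\ge10R\sqrt n$. It is the recourse function of the second-stage problem $\min\{t:t\ge f(z)\}$. The truncated feasible set
$$K_f:=\{(z,t):f(z)<t<100R^2\}$$
has polynomial diameter and contains the unit ball about $o:=(0,50R^2)$.

For $k\le N$, let $\mathcal G_k$ be the convex set of $C^\infty$ functions $g$ supported in $\mathbb B(0,4R)$ with
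$$\|D^2g\|\le k/N,\qquad\|D^3g\|\le kn^{3/4}/N.$$
Write $\mathcal G:=\mathcal G_N$. Its members satisfy $|g|\le8R^2$. We use two kinds of instance.

- A *smooth instance* is $f_g:=|\cdot|^2+g$ with $g\in\mathcal G$. It is admissible. A query at $z$ returns the germ of $f_g$ at $z$, and hence all its derivatives there.
- A *linear instance* is an admissible maximum of finitely many affine functions. A query returns the value and a subgradient, that is, a Benders cut.

Consider a deterministic algorithm with access to such an oracle. It *evaluates* a family $(F_f)$ with $q$ queries and error $\varsigma$ if, for each instance $f$ and each input $p\in\operatorname{dom}F_f$, it makes at most $q$ queries and returns $F_f(p)$ within $\varsigma$. It may instead be an algorithm that returns $\nabla F_f(p)$ within $\varsigma$. Queries may be adaptive and may lie anywhere. Computation is unrestricted. Queries made in preprocessing count towards $q$.

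**Theorem 1.** *There is $d'=d'(d)$ such that, for large $n$ and $1\le q\le\exp(n^{1-4\alpha})$, no deterministic algorithm with $q$ queries and error $n^{-d'}$ evaluates any of the following:*

*(a) for every smooth instance $f$, some $\nu$-barrier for $K_f$;*

*(b) for every smooth instance $f$, some self-concordant function $\Phi_f$ with $|\Phi_f-f|\le\nu$ on $\mathbb B(0,20R)$;*

*(c) for every linear instance $f$ with at most $n^{d'}q$ affine pieces, some $\nu$-barrier for $K_f$.*

Smooth instances come with a barrier whose parameter is only $n^2$ times larger than $\nu$.

**Lemma 1.** *For a smooth instance $f$, the function*
$$F_f^0:=-(n^{d+2}-1)\ln(t-f(z))-\ln(100R^2-t)$$
*is an $n^{d+2}$-barrier for $K_f$.*

*Proof.* Put $s=t-f(z)\le108R^2$. For a direction $(h,k)$ put $a=(k-Df[h])/s$ and $b^2=D^2f[h,h]/s\ge|h|^2/s$. The first three derivatives of $-\ln s$ are
$$-a,\qquad a^2+b^2,\qquad-2a^3-3ab^2+D^3f[h,h,h]/s.$$
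The last has modulus at most $(2+11n^{3/4}R)(a^2+b^2)^{3/2}$. The claim follows since $(1+6n^{3/4}R)^2\le n^{d+2}-1$. ∎

### 2.2 Reduction to smoothing schemes

**Definition 1.** A *smoothing scheme* is a deterministic algorithm with input $x\in\mathbb R^n$ and a germ oracle for $g\in\mathcal G$. It queries a list $Q(g,x)$ of $q\le\exp(n^{1-3\alpha})$ points and returns a number $Y(g,x)$, subject to three conditions.

(i) For each $g$, both $Q$ and $Y$ are measurable in $x$ and take finitely many values, and $|Y|\le R^3$.

(ii) If $|x|\le9R$, then $Y(g,x)$ is within $\nu\ln^2n$ of $\frac12|x|^2+\min_z\{2|z-x/2|^2+g(z)\}$.

(iii) Let $|x|,|x'|\le9R$ and $\ell\ge\max(|x-x'|,n^{-1/2})$. If $g'$ and $g$ have the same germs on $Q(g,x')$, then
$$|Y(g',x)-Y(g,x)|\le3\min(\ell^2,\ell^3).$$

**Lemma 2.** *For sufficiently large $d'=d'(d)$, an algorithm of any of the three kinds in Theorem 1 yields a smoothing scheme.*

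*Proof.* Exponents of polynomials in this proof depend only on $d$. We use the following standard facts [20, Ch. 5]. For a $\nu$-barrier $F$ on $K$ and $p\in K$,
$$F(p+\theta(p'-p))\le F(p)-\nu\ln(1-\theta)\qquad(p'\in\overline K,\ 0\le\theta<1),\tag2$$
$$\|h\|_p<1\ \Longrightarrow\ p\pm h\in K\ \Longrightarrow\ \|h\|_p\le3\nu.\tag3$$
For any self-concordant $F$,
$$\langle\nabla F(p)-\nabla F(p'),p-p'\rangle\ge\|p-p'\|_p-1.\tag4$$
Finally, partial minimization preserves self-concordance.

*Step 1: an envelope.* In cases (a) and (c), with $F=F_f$, put
$$M_f(x):=\min_{(z,t)\in K_f}\{t+|x-z|^2+F(z,t)-F(o)\}.$$
In case (b) put $M_f(x):=\min_z\{\Phi_f(z)+|x-z|^2\}$. Each $M_f$ is self-concordant and is a Moreau envelope. Hence
$$0\preceq D^2M_f\preceq2I,\qquad\|D^3M_f\|\le6.\tag5$$
For $|x|\le10R$ we claim that
$$M_f(x)=\min_z\{f(z)+|x-z|^2\}+O(\nu\ln n).\tag6$$
The minimum on the right is at most $58R^2$, as $z=x/2$ shows. In case (b) both minimizers therefore lie in $\mathbb B(0,10R)$, and (6) is immediate.

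In the other cases, the unit ball about $o$ and (2) give $F(p)-F(o)\ge-\nu\ln(1+\operatorname{diam}K_f)$. For the upper bound, let $z^*$ attain the minimum in (6). Move $(z^*,f(z^*))\in\overline K_f$ a fraction $R^{-2}$ of the way to $o$ and apply (2).

*Step 2: computing the envelope.* We show that polynomially many calls give $M_f(x)$ within $n^{-9}$ for $|x|\le10R$.

In cases (a) and (c), stationarity makes $\nabla F$ polynomially bounded at the minimizer $p$. By (4), $\|p-o\|_p$ is polynomially bounded. By (3), $p$ lies in $K':=o+(1-\theta)(\overline K_f-o)$ for a known inverse polynomial $\theta$. Also by (3), the first two derivatives of $F$ are polynomially bounded within distance $\theta/2$ of $K'$. In case (b) take $K'=\mathbb B(0,10R)$. The same bounds hold there by convexity and (4).

Finite differences, or integration along segments, now give values and gradients on $K'$ to any prescribed inverse polynomial accuracy, provided $d'$ is large. If only gradients are returned in case (b), we normalize $\Phi_f(0)=f(0)$, which does not affect (6). One query to $f$ separates any outside point from $K'$.

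For inverse polynomial $\varepsilon$, the $\varepsilon$-optimal points of $K'$ contain a ball of known inverse polynomial radius $r$. Take steps of length $r$, against the separating normal outside $K'$ and against the estimated gradient inside. Until a $2\varepsilon$-optimal point is met, each step lowers the squared distance to the center of that ball by at least $r^2$. So the best value found in polynomially many steps has the required accuracy.

*Step 3: the scheme in cases (a) and (b).* If $|x|>9R$, return $0$. Otherwise round $x$ to $\bar x\in n^{-3}\mathbb Z^n$. Compute $M_{f_g}$ within $n^{-9}$ at the points $\bar x+n^{-3}k$, for $k\in\mathbb Z^n$ with $\sum|k_i|\le2$. Return the value at $\bar x$. Pad all query lists to a common length. Then (i) is clear, and (ii) follows from (6).

In (iii) the two runs at $x'$ coincide. So $M_{f_{g'}}-M_{f_g}$ has modulus at most $2n^{-9}$ on the stencil at $\bar x'$. By finite differences and (5), its gradient there is $O(n^{-5})$ and its Hessian is $O(n^{-2})$. Its second and third derivatives are everywhere at most $2$ and $12$. Taylor's theorem gives (iii).

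*Step 4: the scheme in case (c).* Run the same procedure, answering queries with the value and gradient of $f_g$. Let $q'$ be its query bound on linear instances, and stop it after $q'$ queries.

Given the runs at $x$ and $x'$, let $f$ be the maximum of the tangent planes of $f_g$ at these points:

- the queried points and the points $\pm10Re_i$;
- the minimizers of $f_g$ and of $f_g+|\bar x-\cdot|^2$.

This is a linear instance with at most $2q'+2n+2$ pieces. By strict convexity of $f_g$, it gives the same answers to all the queries. The minimum in (6) at $\bar x$ is also the same for $f$ and $f_g$. Thus both runs finish and compute $M_f$. The proofs of (ii) and (iii) apply, with one such $f$ for $g$ and another for $g'$. ∎

## 3 Characteristics of the Query Points

From now on we fix a smoothing scheme, and $q$ denotes its number of queries.

### 3.1 Combining two runs

**Lemma 3.** *For a closed set $Z$ and $w>0$ there is a smooth cutoff $\chi:\mathbb R^n\to[0,1]$ with the following properties.*

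*(a) It vanishes within distance $2w$ of $Z$ and equals $1$ beyond distance $9w$. Its germ at $z$ depends only on $Z\cap\mathbb B(z,10w)$.*

*(b) Let $w\ge n^{-1/5}$, $k<N$, and $g,g'\in\mathcal G_k$ with $|g'-g|\le(\beta w)^2$. Then $g+\chi(g'-g)\in\mathcal G_{k+1}$.*

*Proof.* We use Lasry–Lions regularization [15]. By scaling, take $w=1$ for the construction. Put $u=\min\{1,(\operatorname{dist}(\cdot,Z)-5)_+\}$ and
$$u_1(y)=\inf_{y'}\{u(y')+|y-y'|^2\},\qquad u_2(z)=\sup_y\{u_1(y)-2|z-y|^2\}.$$
Both functions are $1$-Lipschitz with values in $[0,1]$, and both extrema are attained within distance $1$.

The function $u_2+2|z|^2$ is convex. The function
$$u_2(z)-2|z|^2=\sup_y\{u_1(y)-|y|^2-|y-2z|^2\}$$
is concave, since the expression in braces is jointly concave. Hence $\|D^2u_2\|\le4$.

Convolve $u_2$ with the uniform distribution on $\mathbb B(0,1/2)$, whose directional derivatives have total variation $O(\sqrt n)$. Then convolve with a smooth probability density on the same ball. The result $\chi$ satisfies (a), and after rescaling
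$$|\nabla\chi|\le1/w,\qquad\|D^2\chi\|\le4/w^2,\qquad\|D^3\chi\|=O(\sqrt n/w^3).\tag7$$

In (b), $\|D^2(g'-g)\|\le2$ implies $|\nabla(g'-g)|\le2\beta w$. Apply the product rule to $(1-\chi)g+\chi g'$. The bound on second derivatives grows by at most $4\beta+4\beta^2\le1/N$. The bound on third derivatives grows by $O(\sqrt n/w)\le n^{3/4}/N$. ∎

**Lemma 4.** *Let $g,g',w$ be as in Lemma 3(b), and let $x,x',\ell$ be as in Definition 1(iii). Suppose that no point of $Q(g',x)\cap\operatorname{supp}(g'-g)$ is within $10w$ of $Q(g,x')$. Then*
$$|Y(g',x)-Y(g,x)|\le3\min(\ell^2,\ell^3).$$

*Proof.* Let $\chi$ be the cutoff for $Q(g,x')$, and put $\hat g=g+\chi(g'-g)\in\mathcal G$. It has the germs of $g'$ on $Q(g',x)$, so $Y(\hat g,x)=Y(g',x)$. It has the germs of $g$ on $Q(g,x')$, so Definition 1(iii) applies. ∎

### 3.2 Frequently queried regions

We want to switch a perturbation off wherever the scheme looks often. Doing so changes where the scheme looks, so we use a fixed point. The problem resembles pseudo-deterministic search [11].

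**Lemma 5.** *Fix $\eta\in(0,1)$ and let $n$ be large. Let $n^{-1/10}\le\rho\le R$, $w=\eta^2\rho/1600$ and $1\le M\le n$. Let $g_0,g_1\in\mathcal G_k$, $k<N$, satisfy $|g_1-g_0|\le(\beta w)^2$. For any distribution of $x$ there is a cutoff $\chi$ as in Lemma 3 such that, with $h_i:=g_0+\frac iM\chi(g_1-g_0)$:*

*(a) $\operatorname{supp}(1-\chi)$ is covered by $e^{\eta n}$ balls of radius $\eta\rho/2$;*

*(b) for $0\le i\le M$ and $z\in\operatorname{supp}\chi\cap\mathbb B(0,4R)$,*
$$P\big(Q(h_i,x)\cap\mathbb B(z,10w)\ne\emptyset\big)\le e^{-\eta n/10}.$$

*Proof.* Put $r=\eta\rho/4$ and $m=e^{\eta n/10}$. We first find a finite set $\mathcal N$ whose $r$-balls cover $\mathbb B(0,4R)$, such that every point of $\mathbb R^n$ is within $r+10w$ of at most $m$ members.

As in random covering arguments [22], take a Poisson process in $\mathbb B(0,5R)$ with intensity $n^2/\operatorname{vol}\mathbb B(0,r-w)$. Take also a $w$-net of $\mathbb B(0,6R)$, of size $e^{O(n\ln n)}$. A net point within $w$ of $\mathbb B(0,4R)$ has no Poisson point within $r-w$ with probability $e^{-n^2}$. Any net point has more than
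$$3n^2\big((r+11w)/(r-w)\big)^n\le m$$
Poisson points within $r+11w$ with probability at most $e^{-n^2}$. A union bound gives $\mathcal N$.

For $Z\subseteq\mathcal N$, let $\chi_Z$ be the cutoff for $\bigcup_{y\in Z}\mathbb B(y,r)$. A *run* draws $x$ and a uniform $i$, and executes the scheme on $h_i$ with $\chi=\chi_Z$. A query at $z$ *examines* those $y\in\mathcal N$ with $|y-z|\le r+10w$. Its answer depends on $Z$ only through the examined elements. A run examines at most $qm$ elements.

Include each $y$ in $Z$ independently with probability $p_y$. Let $\pi_y(Z)$ be the probability, given $Z$, that a run examines $y$. Its mean $\bar\pi_y(p)$ is a polynomial in $p$. Put $\theta=e^{-\eta n/2}$. By Brouwer's theorem we may choose $p$ with
$$p_y=\min\{1,\bar\pi_y(p)/\theta\}\qquad\text{for all }y.$$
Then $E|Z|\le qm/\theta$. Call $y$ *light* if $\bar\pi_y<\theta$. All other elements belong to $Z$ almost surely.

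Make two runs with the same $Z$ and independent choices of $(x,i)$. Let $S$ be the set of light elements examined by the first run. Resample the memberships of $S$ to obtain $Z'$. Then $Z'$ has the law of $Z$ and is independent of the first run. The second run behaves identically under $Z$ and $Z'$ until it first examines an element of $S$. It therefore examines such an element with probability at most $qm\theta$. Hence
$$E\max_{y\text{ light}}\pi_y(Z)^2\le qm\theta.$$

By Markov's inequality, some $Z$ has $|Z|\le3qm/\theta\le e^{\eta n}$ and $\pi_y(Z)\le\sqrt{3qm\theta}$ for all $y\notin Z$. Take $\chi=\chi_Z$. This gives (a).

For $z$ as in (b), choose $y\in\mathcal N$ within $r$ of $z$. Then $y\notin Z$, and every query in $\mathbb B(z,10w)$ examines $y$. The probability in (b) is thus at most $(M+1)\sqrt{3qm\theta}\le e^{-\eta n/10}$. ∎

### 3.3 Slowly moving queries

The next lemma considers one query as a function of the input. Suppose that, on an event that is not too rare, it moves at bounded speed and has few possible positions when the input is confined to a tiny region. Then it is concentrated even when the input varies at unit scale. The constants must not depend on the ratio of the two scales.

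**Lemma 6.** *For $\epsilon,\delta\in(0,1)$ and $L\ge1$ there is $\eta\in(0,1)$ such that the following holds for large $n$. Let $0<4\sigma^2\le\tau\le\eta$. Under $P_0$, let*
$$c\sim N(0,(1-\tau)I),\qquad e\sim N(0,(\tau-\sigma^2)I),\qquad b\sim N(0,\sigma^2I)$$
*be independent, and put $u=c+e$ and $x^\pm=u\pm b$. Let $z:\mathbb R^n\to\mathbb R^n$ be bounded and measurable, and put $z^\pm=z(x^\pm)$. Let $Z(c)$ be a measurable family of sets of at most $e^{\eta n}$ points.*

*Suppose that an event $\mathcal E$ is invariant under $b\mapsto-b$, that $P_0(\mathcal E)\ge e^{-\eta\sigma^2n}$, and that on $\mathcal E$*
$$|z^+-z^-|\le2L\sigma\sqrt n,\qquad\operatorname{dist}(z^+,Z(c))\le\eta\sqrt{\tau n}.$$
*Then some ball $\mathbb B$ of radius $\epsilon\sqrt n$ satisfies $P_0(\mathcal E,\ z^+\in\mathbb B)>e^{-\delta n}$.*

We use three standard facts.

**(F1)** If $D(\mu\|N(a,vI))=D$, then the mean of $\mu$ is within $\sqrt{2vD}$ of $a$, and $\int|x-a|^2d\mu\le v(2n+4D)$. Both follow from the variational formula for relative entropy.

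**(F2)** Let $\mu_0$ be the law of two isotropic Gaussian vectors with correlation $\varrho\ge0$. For any joint law $\mu$, the relative entropies of its two marginals, with respect to those of $\mu_0$, sum to at most $(1+\varrho)D(\mu\|\mu_0)$. This is the entropy form of Nelson's hypercontractivity [19].

**(F3)** Let $O_t=tX+W_t$, where $W$ is a Brownian motion independent of $(X,\psi,H)$, and $X,\psi$ have all moments. Then $\widetilde W_t=O_t-\int_0^tE[X|H,O_s]\,ds$ is a Brownian motion, and
$$dE[\psi|H,O_t]=\operatorname{Cov}(\psi,X|H,O_t)\,d\widetilde W_t,$$
$$I(X;O_t|H)=\frac12\int_0^tE\big|X-E[X|H,O_s]\big|^2ds.$$
The last integrand is nonincreasing [18, Ch. 8], [12].

The idea of revealing a weak Gaussian observation to control a covariance matrix comes from stochastic localization [9, 8].

*Proof of Lemma 6.* Put
$$T=32L^2/\epsilon^2,\quad r_1=\min\{\delta/(4L^2),1/T\},\quad r_0=r_1e^{-2L^2T/\theta},\quad\eta=r_0/2,$$
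where $\theta=\theta(\epsilon,L)>0$ is chosen in Step 4. Constants in $O(\cdot)$ are absolute in this proof.

Work under $P=P_0(\cdot|\mathcal E)$, so that $D(P\|P_0)\le\eta\sigma^2n$. Write $x=x^+$, $\zeta=(z^++z^-)/2$ and $\Delta=z^+-\zeta$. Thus $|\Delta|\le L\sigma\sqrt n$. For $0\le s\le T$ and $r_0\le r\le r_1$, observe
$$U=su+W_s,\qquad V=r\zeta+W'_r,$$
with independent Brownian motions. The symmetry $b\mapsto-b$ preserves $P$, $c$, $U$ and $V$.

*Step 1: entropy bounds.* Let $H$ be either $U$ or $(U,c)$. Under $P_0$, the law of $u$ given $H$ is $N(\bar u_H,vI)$. In the two cases, respectively,
$$v=v_s:=\Big(s+\frac1{1-\sigma^2}\Big)^{-1},\qquad v=\Big(s+\frac1{\tau-\sigma^2}\Big)^{-1}.$$
Always $v\ge\sigma^2$ and $v+\sigma^2\le1$. In the second case $\tau/2\le v+\sigma^2\le\tau$. Define
$$D_0=E\,D(P_{b|x,H,V}\|P_{0,\,b|x,H}),\qquad D_1=E\,D(P_{x|H,V}\|P_{0,\,x|H}).$$
By the chain rule, $D_0+D_1$ is the corresponding quantity for the pair $(x^+,x^-)$. Since $x$ determines $z^+$, (F3) gives
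$$D_0\le\eta\sigma^2n+I(b;V|x,H)\le\eta\sigma^2n+\tfrac r2E|\Delta|^2\le rL^2\sigma^2n.\tag8$$
By symmetry and (F2), with $\varrho=(v-\sigma^2)/(v+\sigma^2)$, we have $2D_1\le(1+\varrho)(D_0+D_1)$. Consequently
$$I(x^+,x^-;V|H)\le D_0+D_1\le\frac{v+\sigma^2}{\sigma^2}D_0\le(v+\sigma^2)rL^2n.\tag9$$
By (F3) again,
$$E\big|\zeta-E[\zeta|H,V]\big|^2\le2(v+\sigma^2)L^2n.\tag{10}$$

Define $\bar\zeta=E[\zeta|U,V]$ and
$$A=\operatorname{Cov}(u|U,V),\qquad B=\operatorname{Cov}(\zeta|U,V),\qquad C=\operatorname{Cov}(\zeta,u|U,V).$$

*Step 2: the nuclear norm of $C$.* We show that
$$E\|C\|_*=O(L^2\sqrt r\,n).\tag{11}$$
Choose an orthogonal matrix $\Omega=\Omega(U,V)$ with $\operatorname{tr}(\Omega C)=\|C\|_*$, and put $\phi=\Omega(z^+-\bar\zeta)$. By (10), $E|\phi|^2=O(L^2n)$. By symmetry and (F1),
$$E\langle\phi,x-\bar u_U\rangle=E\|C\|_*+E\langle\Omega\Delta,b\rangle=E\|C\|_*+O(L\sigma^2n).\tag{12}$$

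Under $P_0$, given $(x,H)$, the vector $b$ is Gaussian with mean $\sigma^2(x-\bar u_H)/(v+\sigma^2)$ and variance at most $\sigma^2$. Also $\phi$ is a function of $(x,H,V)$. So (8) and (F1) give
$$\frac{E\langle\phi,b\rangle}{\sigma^2}=\frac{E\langle\phi,x-\bar u_H\rangle}{v+\sigma^2}+O(L^2\sqrt r\,n).\tag{13}$$
The left side is the same for both choices of $H$. It therefore suffices to show that $E\langle\phi,x-\bar u_H\rangle=O(L^2\sqrt r\,\tau n)$ for $H=(U,c)$.

Let $\hat z\in Z(c)$ be nearest to $z^+$, and put $\bar\zeta'=E[\zeta|H,V]$. Split
$$z^+-\bar\zeta=(z^+-\hat z)+(\hat z-\bar\zeta')+(\bar\zeta'-\bar\zeta).$$

- The first part contributes $O(\eta\tau n)$, since $E|x-\bar u_H|^2=O(\tau n)$ by (F1).
- The second part has $L^2$ norm $O(L\sqrt{\tau n})$ by (10), and is a function of $(H,V,\hat z)$. Revealing $\hat z$ adds at most $\eta n$ to $D_1$. By (9) and (F1), $E[x|H,V,\hat z]-\bar u_H$ has $L^2$ norm $O(L\sqrt{\tau\eta n})$. The contribution is $O(L^2\sqrt\eta\,\tau n)$.
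- The third part has $L^2$ norm $O(L\sqrt n)$ and is a function of $(H,V)$. By (9) and (F1), $E[x|H,V]-\bar u_H$ has $L^2$ norm $O(L\tau\sqrt{rn})$. The contribution is $O(L^2\sqrt r\,\tau n)$.

Since $\eta\le r$, this proves (11).

*Step 3: the matrix $A$.* By (F3) and $d(1/v_s)=ds$, the process
$$E[u|U,V]/v_s-U=(E[u|U,V]-\bar u_U)/v_s$$
is a martingale in $s$ with differential $(A/v_s-I)\,d\widetilde W_s$. By (9) and (F1), its second moment at $s=T$ is at most $4rL^2n$. Hence
$$\int_0^TE\|A-v_sI\|_F^2\,ds\le4rL^2n.\tag{14}$$

*Step 4: choice of $r$.* Put $m(s,r)=E\operatorname{tr}B$. By (F3),
$$\partial_sm=-E\|C\|_F^2,\qquad\partial_rm=-E\|B\|_F^2.$$
By (10), $m\le2L^2n$ and $m(T,r)\le\epsilon^2n/8$. Since $\theta\ln(r_1/r_0)=2L^2T$, some $r\in[r_0,r_1]$ satisfies
$$\int_0^TE\|B\|_F^2\,ds\le\theta n/r.\tag{15}$$
Fix this $r$. For any $\Lambda>0$,
$$\|C\|_F^2\le2\|B\|_F\|A-v_sI\|_F+2\|B\|_F^2/\Lambda+\sqrt{2\Lambda}\,\|C\|_*.\tag{16}$$
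To see this, write $C=B^{1/2}GA^{1/2}$ with $\|G\|\le1$. Let $\Pi$ project onto the eigenspaces of $A$ above $2$, and $\Pi'$ onto those of $B$ above $\Lambda$. The three terms in (16) bound the squared Frobenius norms of $C\Pi$, $\Pi'C(I-\Pi)$ and $(I-\Pi')C(I-\Pi)$, respectively. For the first we use $\|A\Pi\|_F\le2\|A-v_sI\|_F$. The last matrix has operator norm at most $\sqrt{2\Lambda}$.

Take $\Lambda=\sqrt\theta/r$ and integrate (16). By (11), (14), (15) and Cauchy–Schwarz,
$$m(0,r)-m(T,r)\le\big(4L\sqrt\theta+2\sqrt\theta+O(TL^2\theta^{1/4})\big)n.$$
The parameter $r$ has cancelled. Choose $\theta$ so that the right side is at most $\epsilon^2n/8$. Then $m(0,r)\le\epsilon^2n/4$.

*Step 5: conclusion.* At $s=0$, the vector $\bar\zeta$ is a function of $V$, and
$$E|z^+-\bar\zeta|^2=m(0,r)+E|\Delta|^2\le\epsilon^2n/2.$$
So $|z^+-\bar\zeta|\le\epsilon\sqrt n$ with probability at least $1/2$.

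Let $p^*$ be the supremum of $P(z^+\in\mathbb B)$ over balls of that radius. Under the product of the laws of $z^+$ and $V$, the same event has probability at most $p^*$. Data processing and (9) give
$$\tfrac12\ln(1/p^*)\le rL^2n+\ln2.$$
Thus $P_0(\mathcal E)\,p^*\ge\frac14e^{-(\eta+2rL^2)n}>e^{-\delta n}$ for large $n$. ∎

## 4 A Class of Hard Instances

Put $\rho_j=Rn^{-j\alpha}$ and $\lambda_j=8^{-j}/2$ for $0\le j\le J$. Then $n^{-2\alpha}<\rho_J\le n^{-\alpha}$.

Let $\eta_0=1/100$. Let $\eta_{j+1}$ be the constant of Lemma 6 for
$$\epsilon=\eta_j^2/1600,\qquad\delta=\eta_j/10,\qquad L=160/(\beta\sqrt{\lambda_j}).\tag{17}$$
These constants do not depend on $n$ or on the scheme. Put
$$w_j=\eta_j^2\rho_j/1600,\qquad a_j=(\beta w_j)^2.$$
Finally, put $M_j=\lceil a_j/a_{j+1}\rceil\le n$ for $j<J$, and $M_J=1$.

Call an event *negligible* if its probability is $O(\exp(-n^{1-3\alpha}))$. Since $|Y|\le R^3$, a negligible event contributes $o(a_J)$ to any expectation of $Y$.

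**Proposition 1.** *For $0\le j\le J$ there are a point $x_j$ with $|x_j|\le2\sum_{i<j}\rho_i$ and functions $g,\,g+\varphi\in\mathcal G_{j+2}$ with $|\varphi|\le a_j$ such that, for $x\sim\gamma(x_j,\rho_j)$,*
$$E[Y(g+\varphi,x)-Y(g,x)]\ge\lambda_ja_j,\tag{18}$$
*and, for all $0\le i\le M_j$ and $z\in\operatorname{supp}\varphi$,*
$$P\big(Q(g+i\varphi/M_j,\,x)\cap\mathbb B(z,10w_j)\ne\emptyset\big)\le e^{-\eta_jn/10}.\tag{19}$$

*Proof. The case $j=0$.* Let $x_0=0$ and $g=g_0=0$. Let $g_1=a_0(1-\chi')$, where $\chi'$ is the cutoff of width $w_0$ for $\mathbb B(0,2R)$. By (7), $g_1\in\mathcal G_1$. Apply Lemma 5 with $\eta_0,\rho_0,M_0$, and put $\varphi=\chi g_1\ge0$. This gives (19).

Any ball of radius $R/4$ has $\gamma(0,R)$-measure at most $(\sqrt e/4)^n$. So, outside a negligible event, $|x|\le2R$ and $\mathbb B(x/2,R/10)$ misses all the balls in Lemma 5(a). Then $\varphi=a_0$ on that ball, and $a_0\le R^2/50$ gives
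$$\min_z\{2|z-x/2|^2+\varphi(z)\}=a_0.$$
Since $\nu\ln^2n=o(a_0)$, Definition 1(ii) gives (18).

*From $j$ to $j+1$.* Write $\rho,w,a,\eta$ for the quantities with index $j+1$. By (18), two consecutive members $g_0,g_1$ of the sequence $g+i\varphi/M_j$ satisfy
$$|g_1-g_0|\le a,\qquad E[Y(g_1,x)-Y(g_0,x)]\ge\lambda_ja/2.\tag{20}$$

Generate $x$ by drawing $c\sim\gamma\big(x_j,(\rho_j^2-\rho^2)^{1/2}\big)$ and then $x\sim\gamma(c,\rho)$. For each $c$, apply Lemma 5 to $g_0,g_1$ and $\gamma(c,\rho)$, with parameters $\eta,\rho,M_{j+1}$. Let $\chi_c$ be the cutoff and $Z(c)$ the set of centers in part (a). The choice is measurable if we take the first suitable subset of the finite set $\mathcal N$. Put
$$h_c=g_0+\chi_c(g_1-g_0),\qquad S_c=\operatorname{supp}(h_c-g_1)\subseteq\operatorname{supp}\varphi\cap\operatorname{supp}(1-\chi_c).$$
We claim that
$$E|Y(h_c,x)-Y(g_1,x)|\le\lambda_ja/4.\tag{21}$$

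Put $\ell=\beta w\sqrt{\lambda_j}/4$, and define $\varrho>0$ by $1-\varrho^2=\ell^2/(8\rho^2)$. Let
$$x'=c+\varrho(x-c)+\sqrt{1-\varrho^2}\,\xi,$$
with an independent $\xi\sim\gamma(0,\rho)$. Then $E|x-x'|^2\le\ell^2/4$. Outside a negligible event, $|x-x'|\le\ell$ and $|x|,|x'|\le9R$.

Say that a *conflict* occurs if some point of $Q(h_c,x)\cap S_c$ is within $10w$ of $Q(g_1,x')$. If there is no conflict, Lemma 4 bounds the difference in (21) by $3\ell^2=3\lambda_ja/16$. It remains to show that conflicts are negligible.

Suppose they have probability at least $p:=\exp(-n^{1-3\alpha})$. Then some fixed pair of positions in the two query lists produces a conflict with probability at least $p/q^2$. Let $z(x')$ be the query at that position of $Q(g_1,x')$.

Draw $x''$ like $x'$, independently given $(c,x)$. Let $\mathcal E$ be the event that some point of $S_c$ is within $10w$ of both $z(x')$ and $z(x'')$. It depends only on $(c,x',x'')$ and is symmetric in $x',x''$. By Cauchy–Schwarz,
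$$P(\mathcal E)\ge p^2/q^4\ge\exp(-6n^{1-3\alpha}).$$

Translate by $-x_j$ and multiply all lengths by $\sqrt n/\rho_j$. Then $(c,x',x'')$ has the law of $(c,x^+,x^-)$ in Lemma 6, with
$$\tau=n^{-2\alpha},\qquad\sigma=\ell/(4\rho_j).$$
Here $\sigma^2$ is a positive constant times $n^{-2\alpha}$, so $P(\mathcal E)\ge e^{-\eta\sigma^2n}$. On $\mathcal E$, in the original units,
$$|z(x')-z(x'')|\le20w=2L\sigma\rho_j,\qquad\operatorname{dist}(z(x'),Z(c))\le\eta\rho/2+10w\le\eta\rho.$$

By (17), Lemma 6 gives a ball $\mathbb B$ of radius $w_j$ with $P(\mathcal E,\ z(x')\in\mathbb B)>e^{-\eta_jn/10}$. This ball is within $10w$ of some $z^*\in\operatorname{supp}\varphi$, so $\mathbb B\subseteq\mathbb B(z^*,10w_j)$. Since $x'\sim\gamma(x_j,\rho_j)$, this contradicts (19). Thus (21) holds.

By (20) and (21), $E[Y(h_c,x)-Y(g_0,x)]\ge\lambda_ja/4$. The event $|c-x_j|>2\rho_j$ is negligible. So for some $c$ outside that event, the conditional expectation is at least $\lambda_ja/8$.

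Take $x_{j+1}=c$, and replace $g$ and $\varphi$ by $g_0$ and $\chi_c(g_1-g_0)$. Then (18) holds, and (19) is Lemma 5(b). ∎

## 5 Complexity Analysis

### 5.1 Nonexistence of smoothing schemes

**Theorem 2.** *For large $n$ there is no smoothing scheme.*

*Proof.* Take $g,\varphi,x_J$ from Proposition 1 with $j=J$. Draw $x,x'$ independently from $\gamma(x_J,\rho_J)$.

Condition on $x$ and use (19) with $i=0$. The probability that a point of $Q(g+\varphi,x)\cap\operatorname{supp}\varphi$ is within $10w_J$ of $Q(g,x')$ is at most $qe^{-\eta_Jn/10}$, which is negligible. So is the event that $|x-x'|>2\rho_J$ or $\max(|x|,|x'|)>9R$. Lemma 4 and (18) give
$$\lambda_Ja_J\le24\rho_J^3+o(a_J).$$
But $a_J$ is a positive constant times $\rho_J^2$, and $\rho_J\le n^{-\alpha}\to0$. This is a contradiction. ∎

Theorem 1 follows from Theorem 2 and Lemma 2.

### 5.2 Consequences for volumetric barriers

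**Corollary 1.** *Fix $k\ge1$, $0<\theta<1$ and $\varepsilon>0$. Consider convex bodies in $\mathbb R^{n+1}$ with known inner and outer balls, and deterministic algorithms that make at most $\exp(n^{1-\varepsilon})$ queries per evaluation. For large $n$ and a sufficiently small inverse polynomial error, neither of the following is possible.*

*(a) Given a separation oracle for the body, evaluate a barrier for it with parameter $n^k$.*

*(b) Given also an oracle for all derivatives of a $\vartheta$-barrier, evaluate a barrier with parameter $n^k\vartheta^{1-\theta}$.*

*Both tasks remain impossible when the ratio of the two radii, and $\vartheta$, are bounded by a suitable polynomial in $n$.*

*Proof.* Take $\alpha=\min(\varepsilon/4,1/20)$. A germ query to $f$ answers a separation query for $K_f$. It also gives all derivatives of the barrier $F_f^0$ of Lemma 1. For (a), apply Theorem 1(a) with $d=k$. For (b), take $\vartheta=n^{d+2}$ with $d$ so large that $k+(d+2)(1-\theta)\le d$. ∎

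In particular, the reductions $\vartheta\mapsto O(n\sqrt\vartheta)$ and $\vartheta\mapsto O(\sqrt{n\vartheta})$, which volumetric barriers achieve for linear constraints, have no efficient deterministic counterpart for general barriers given by an oracle.

## 6 Concluding Remarks

The extension proposed in [3] cannot keep the parameter advantage of the volumetric barrier if it is deterministic, makes polynomially many queries, and treats general convex constraints as black boxes. Theorem 1(b) shows that it does not help to construct a self-concordant recourse function directly, without a barrier. Theorem 1(c) shows that even for linear recourse, cuts are not a substitute for the explicit constraint list used in [16].

The theorem concerns the evaluation of one fixed function for each instance. It does not cover randomized algorithms, algorithms that read an explicit description of the constraints, or methods that change their barrier in response to earlier iterates. The exponent $d$ is fixed, and the dimension at which the bound takes effect grows very rapidly with $d$ and $1/\alpha$. We do not know the smallest superpolynomial parameter attainable with polynomially many deterministic queries.

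## References

[1] J. Abernethy and E. Hazan. Faster convex optimization: simulated annealing with an efficient universal barrier. arXiv:1507.02528.

[2] K. M. Anstreicher. The volumetric barrier for semidefinite programming. *Math. Oper. Res.* 25, 2000; The volumetric barrier for convex quadratic constraints. *Math. Program.* 100, 2004.

[3] K. A. Ariyawansa and Y. Zhu. A class of volumetric barrier decomposition algorithms for stochastic quadratic programming. *Appl. Math. Comput.* 186, 2007.

[4] I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.* 2, 1987.

[5] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587.

[6] M. Chen and S. Mehrotra. Self-concordant tree and decomposition based interior point methods for stochastic convex optimization problem. Technical Report 2007-04, Northwestern University.

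[7] S. Chewi. The entropic barrier is $n$-self-concordant. arXiv:2112.10947.

[8] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68, 2022.

[9] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176, 2020.

[10] G. Elekes. A geometric inequality and the complexity of computing volume. *Discrete Comput. Geom.* 1, 1986.

[11] S. Goldwasser, R. Impagliazzo, T. Pitassi and R. Santhanam. On the pseudo-deterministic query complexity of NP search problems. *CCC*, 2021.

[12] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 2005.

[13] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.

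[14] G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *J. Mach. Learn. Res.* 23, 2022.

[15] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 1986.

[16] Y. T. Lee and A. Sidford. Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033.

[17] Y. T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant. arXiv:1809.03011.

[18] R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*. Springer, 2001.

[19] E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.

[20] Yu. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[21] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[22] C. A. Rogers. A note on coverings. *Mathematika* 4, 1957.

[23] Z. Song and R. Zhang. A matrix Lee-Sidford barrier and faster semidefinite programming. arXiv:2611.30757.

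[24] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Program.* 73, 1996.

[25] G. Zhao. A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs. *Math. Program.* 90, 2001.
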